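# THE CURVATURE MESSAGES OF FEDERATED NATURAL POLICY GRADIENT REVEAL THE PLANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated natural policy gradient for the linear quadratic regulator, an agent keeps its trajectories and reports the curvature of each broadcast policy, either in full or through $q$ leading eigenpairs. A report describes a stationary distribution and does not record which state followed which. We ask whether the reports nevertheless determine the agent's dynamics, and after how many rounds. Exact reports do so, up to one global sign that has no effect on control. For every controllable single-input plant of order $n\ge2$, four uncompressed reports at almost any gains yield the system matrices and the noise covariance by linear algebra, while three can fail. With several inputs, six reports determine almost every plant. With $q$ eigenpairs per report, the number of rounds is $\Theta(n/q)$, down to $q=1$. Compression therefore changes the number of curvature scalars sent before the plant is exposed by at most a constant factor. We also prove that recovery in few rounds can require exponentially many samples.

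## 1 INTRODUCTION

Federated natural policy gradient (FedNPG) trains a shared controller from local gradients and Fisher information matrices (FIMs). Anonymous (2027), building on Dal Fabbro et al. (2024), proposes FedNPG-ED, in which each FIM is replaced by $q$ leading eigenpairs and a scalar. In the linear quadratic regulator (LQR) setting, the matrix being compressed is the stationary state covariance. That paper notes that the eigenvectors can disclose something about an agent's state distribution, but does not investigate how much.

One covariance says little about the dynamics: with a suitable noise covariance, an open set of closed-loop matrices fits it. However, FedNPG-ED sends fresh eigenpairs in every round, each time under a gain that the server knows. Training is thus a sequence of feedback experiments on one plant. This raises our question: *after how many rounds do the curvature messages alone determine the plant, and how much delay does compression buy?*

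### 1.1 Related Work

**Identification from one stationary distribution:** Young et al. (2019) and Liu (2025) study equilibrium samples of autoregressive models with graphical structure. Dettling et al. (2023) characterise, in continuous time with known diagonal noise, the sparsity patterns for which one covariance determines the drift. We impose no sparsity, and the noise covariance is unknown and unstructured.

**Identification from several experiments:** The closest works use interventions in continuous time. Zweig et al. (2025) consider a drift of rank $r$ plus a known decay term. They show that $r$ shift interventions suffice and $r-2$ do not. Salehkaleybar (2026) uses stationary means as well as covariances, with diagonal noise. Here all means are zero, the interventions act through an unknown input matrix, and only $q$ eigenpairs are visible. The general $2r+1$ principle of Sontag (2002), for models with $r$ parameters, gives a count of order $n^2$ in our setting and leaves open what the experiments determine. We borrow the idea that one more generic measurement removes a finite ambiguity; see Breiding et al. (2023).

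**Structure of state covariances:** Hotz & Skelton (1987) and Georgiou (2002) describe the covariances compatible with a *known* plant, including their Toeplitz-type structure. We solve the inverse problem. We use the classical reversal symmetry of symmetric Toeplitz matrices (Cantoni & Butler, 1976), a two-spectra argument from inverse eigenvalue theory (Boley & Golub, 1987), and the low-rank approximability of Lyapunov solutions (see Penzl, 2000).

**Leakage in federated learning:** Gradient inversion (Zhu et al., 2019) recovers training examples. We recover the system that generates the data, without using gradients or rewards.

### 1.2 Our Contributions

1. We reconstruct every controllable single-input plant from four uncompressed messages, and show that four is optimal (Theorem 1).
2. We prove that the number of rounds is $\Theta(n/q)$ for every truncation level $q$, and lies between four and six without compression (Theorem 2).
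3. We show that recovery is locally stable (Corollary 1), and prove a trade-off between rounds and precision (Theorem 3).

**Scope and limitations.** The round counts concern exact messages and generic gains. Theorem 2 also requires a generic plant, and it does not supply an efficient decoder. We use none of the convergence results of Anonymous (2027).

## 2 PROBLEM STATEMENT

### 2.1 Background

An agent has state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, and dynamics $x_{t+1}=Ax_t+Bu_t+w_t$. It applies $u_t=-Kx_t+\sigma_t$. The noises $w_t$ and $\sigma_t$ are independent, centred and Gaussian, with fixed covariances. Let $W$ be the covariance of $w_t+B\sigma_t$. We call $\vartheta=(A,B,W)$ the *plant*. It has $d=n(3n+2m+1)/2$ parameters.

A gain $K$ is stabilising if $A_K=A-BK$ has spectral radius below one. The stationary covariance then solves
$$\Sigma_K=A_K\Sigma_KA_K^\top+W. \tag{1}$$
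The FIM is the Kronecker product of $\Sigma_K$ with the inverse exploration covariance. As in the LQR version of FedNPG-ED, compression acts on $\Sigma_K$.

The plant $\bar\vartheta=(-A,-B,W)$ has the same $\Sigma_K$ for every $K$, so this sign cannot be recovered. The two plants also have the same costs and optimal gains.

### 2.2 Reconstruction Problem Setup

In rounds $k=0,\dots,C-1$, the server broadcasts $K_k$. Write $\Sigma_k=\Sigma_{K_k}$, and let $\Pi_k$ project onto its $q$ leading eigenvectors. The agent's eigenpairs give the server the *message*
$$M_k=\Sigma_k\Pi_k .$$
Ties are broken by a fixed semialgebraic rule, such as a lexicographic one. The case $q=n$ is uncompressed FedNPG. The server receives each agent's message separately, so it is enough to consider one agent.

Let $\mathcal X_C$ be the open set of tuples $(\vartheta,K_0,\dots,K_{C-1})$ with $W\succ0$ and all gains stabilising. The *transcript map* $\Phi$ sends such a tuple to $(K_k,M_k)_{k<C}$. A plant is *consistent* with a transcript if it produces that transcript under the same gains. We say that $\vartheta$ is *exposed* if only $\vartheta$ and $\bar\vartheta$ are consistent. Let $C^\star(n,m,q)$ be the least $C$ for which the plant is exposed at almost every point of $\mathcal X_C$.

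## 3 PROPOSED RECONSTRUCTION BY TIME REVERSAL

From an uncompressed message, the server can form
$$\Xi_K=\begin{bmatrix}I\\-K\end{bmatrix}\Sigma_K\begin{bmatrix}I\\-K\end{bmatrix}^\top .$$
With $E=[I\;\;0]$ and $L=[A\;\;B]$, equation (1) reads
$$E\,\Xi_KE^\top=L\,\Xi_KL^\top+W. \tag{2}$$
Put $\Delta_k=\Xi_{K_k}-\Xi_{K_0}$ and $D_k=\Sigma_k-\Sigma_0$. Subtraction removes the noise covariance:
$$D_k=E\Delta_kE^\top=L\Delta_kL^\top. \tag{3}$$
These equations are quadratic in $L$. With one input, a symmetry reduces them to linear equations.

**Hidden Toeplitz structure:** Let $m=1$, and let $(A,B)$ be controllable. Choose the row vector $c$ with $cA^jB=0$ for $j<n-1$ and $cA^{n-1}B=1$. Let $G$ be the invertible matrix with rows $c,cA,\dots,cA^{n-1}$, and put $\tilde G=\begin{bmatrix}G&0\\cA^n&1\end{bmatrix}$. Then
$$GE=[I\;\;0]\,\tilde G,\qquad GL=[0\;\;I]\,\tilde G. \tag{4}$$
Hence a symmetric matrix $\Delta$ satisfies $E\Delta E^\top=L\Delta L^\top$ exactly when $\tilde G\Delta\tilde G^\top$ is Toeplitz.

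Let $J_N$ reverse the order of $N$ coordinates. It commutes with every symmetric Toeplitz matrix of size $N$. The involutions $R=G^{-1}J_nG$ and $\tilde R=\tilde G^{-1}J_{n+1}\tilde G$ therefore solve, respectively, the linear systems
$$XD_k=D_kX^\top,\qquad \tilde X\Delta_k=\Delta_k\tilde X^\top\qquad(k=1,2,3). \tag{5}$$
Since $J_n[I\;\;0]J_{n+1}=[0\;\;I]$, equations (4) and (2) give
$$L=R\,E\,\tilde R,\qquad W=\Sigma_0-L\,\Xi_{K_0}L^\top. \tag{6}$$

**Reconstruction rule:** The server solves (5), takes a non-scalar involution from each solution space, and applies (6). We will show that the two spaces are $\operatorname{span}(I,R)$ and $\operatorname{span}(I,\tilde R)$. Their only non-scalar involutions are $\pm R$ and $\pm\tilde R$.

**Computational complexity.** Each system has $O(n^2)$ equations and unknowns. A non-scalar solution $X$ has two eigenvalues $\alpha\pm\beta$, and $(X-\alpha I)/\beta$ is the required involution. The rule takes $O(n^6)$ operations.

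## 4 THEORETICAL RESULTS

**Assumption 4.1.** *We have $n\ge2$, $1\le m\le n$ and $W\succ0$, and every broadcast gain is stabilising.*

This assumption is in force throughout. Messages are exact unless stated otherwise.

**Theorem 1 (Four rounds).** *Let $m=1$ and $q=n$.*

*(a) For every controllable plant and almost every quadruple of stabilising gains, the plant is exposed, and the rule of Section 3 returns $\vartheta$ or $\bar\vartheta$.*

*(b) There is a nonempty open subset of $\mathcal X_3$ on which the plant is not exposed.*

*In particular, $C^\star(n,1,n)=4$ for every $n\ge2$.*

*Proof.* See Appendix A.3. ∎

**Theorem 2 (Exposure under compression).** *For every $1\le q\le n$,*
$$\frac{3n+2m+1}{2q}\;\le\;C^\star(n,m,q)\;\le\;14\left\lceil\frac{n+2}{2q}\right\rceil+1 .$$
*Moreover, $4\le C^\star(n,m,n)\le6$.*

*Proof.* See Appendix A.4. ∎

**Remark 1 (What compression buys).** A message contains $\Theta(nq)$ scalars, so exposure occurs after $\Theta(n^2)$ curvature scalars for every $q$. From then on, the server can predict all later FIMs and compute the optimal gain for any quadratic cost. If it also uses the tail scalar and the exact gradient of a known cost, the proof gives the lower bound $d/(nq+nm+1)$. The order $n/q$ is then unchanged whenever $m=O(q)$.

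**Remark 2 (The server need not probe).** For almost every plant, the exceptional gain sequences form a null set. The conclusions therefore hold almost surely along stabilising training runs whose gains have a joint density given the plant. This covers prescribed step sizes with gradient noise that has a conditional density. A deterministic initial gain costs one additional round.

**Corollary 1 (Inexact messages).** *Let $C\ge C^\star(n,m,q)$. There is a decoder with the following property. At almost every point of $\mathcal X_C$ there are $\kappa,\varepsilon_0>0$ such that messages with total error $\varepsilon\le\varepsilon_0$ yield $\vartheta$ or $\bar\vartheta$ with error at most $\kappa\varepsilon$. For such a plant and fixed gains, $\tau$ independent stationary samples per round give error $O_{\mathbb P}(\tau^{-1/2})$.*

*Proof.* See Appendix A.5. ∎

The constants depend on the instance. The next result shows that they must deteriorate when rounds are few and the covariances are well conditioned.

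**Theorem 3 (Rounds versus precision).** *Fix a plant and $C$ gains with $W\succeq I$ and $\Sigma_k\preceq sI$ for all $k$. Suppose that a positive integer $h$ satisfies*
$$(C-1)(2h+1)m<n,\qquad \eta:=s^2e^{-h/s}\le\tfrac12 .$$
*Then some plant $(A',B,W')$, with $W'\succeq I/2$, is stabilised by the same gains and satisfies*
$$\min_\pm\|A'\pm A\|_2\ge\frac1{5s},\qquad(1-\eta)\Sigma_k'\preceq\Sigma_k\preceq(1+\eta)\Sigma_k'\quad\text{for all }k .$$
*With $\tau$ independent stationary samples per round, the two plants' curvature transcripts are within total variation distance $\frac12\eta\sqrt{Cn\tau}$.*

*Proof.* See Appendix A.6. ∎

For bounded $s$, $m$ and $C$, distinguishing these plants takes exponentially many samples in $n$. For bounded $s$ and polynomial $\tau$, a fixed gain sequence needs $\Omega(n/(m\log n))$ rounds, even without compression.

## 5 NUMERICAL EXAMPLE

The following computation is exact. Take one axis of the UAV model used by Anonymous (2027), with a noise covariance of our choosing:
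$$A=\begin{bmatrix}1&1/2\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/8\\1/2\end{bmatrix},\qquad W=\operatorname{diag}(6,96).$$

| Round | $K_k$ | $(\Sigma_k)_{11}$ | $(\Sigma_k)_{12}$ | $(\Sigma_k)_{22}$ |
|---|---|---|---|---|
| 0 | $(4,\,3)$ | 9 | −12 | 144 |
| 1 | $(2,\,3.5)$ | 13 | −12 | 208 |
| 2 | $(6,\,2.5)$ | 13 | −12 | 208 |
| 3 | $(2,\,2.5)$ | 15 | −12 | 112 |

From this table alone, (5) gives, up to signs,
$$R=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\tilde R=\begin{bmatrix}1&1/2&1/8\\0&-1&-1/2\\0&0&1\end{bmatrix}.$$
Indeed $RE\tilde R=[A\;\;B]$. The matrix $R$ is physical time reversal: it keeps the position and negates the velocity.

## 6 CONCLUSIONS AND FUTURE WORKS

Exact curvature messages determine almost every LQR plant up to sign. This takes a constant number of rounds for FedNPG and $\Theta(n/q)$ rounds for FedNPG-ED. Sampling error can delay recovery substantially.

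**Limitations.** We have not found the sharp constant in Theorem 2, an efficient decoder for compressed messages, or a finite-sample upper bound matching Theorem 3. That theorem covers neither adaptive gains nor gradient messages.

## A THEORETICAL PROOFS

Write $\operatorname{sym}X=X+X^\top$ and $[X,Y]=XY-YX$. Let $S$ be the $n\times n$ shift, with $Se_1=0$ and $Se_{j+1}=e_j$. Let $T_j$ have ones on the $j$-th diagonals above and below the main diagonal, and zeros elsewhere. In size $N$, the path matrix $T_1$ has simple spectrum, with eigenvectors $\psi_a=(\sin(aj\pi/(N+1)))_{j=1}^N$.

We use the following facts about semialgebraic sets and maps (Bochnak et al., 1998).

- A set is null exactly when its dimension is less than the ambient dimension. A discrete set is finite.
- A map does not increase dimension, and it preserves dimension if its fibres are finite.
- The domain of a map splits into finitely many semialgebraic smooth manifolds on which the map is smooth.
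- For a nonempty set $\mathcal Y$, we have $\dim(\overline{\mathcal Y}\setminus\mathcal Y)<\dim\mathcal Y$.
- Removing a closed set of codimension at least two does not disconnect a connected open set.

Symmetric matrices with a repeated eigenvalue have codimension two. The map $\Phi$ and the set on which the plant is exposed are semialgebraic.

### A.1 Technical Lemmas

**Lemma 1.** *If $\Xi\succeq0$ has rank at most $n$ and satisfies (2), then $\Xi=\Xi_K$ for a stabilising gain $K$.*

*Proof.* The leading block $\Sigma$ satisfies $\Sigma\succeq W\succ0$, so its Schur complement vanishes. Thus $\Xi=[I\;\,{-K^\top}]^\top\Sigma\,[I\;\,{-K^\top}]$ for a unique $K$. Equation (2) becomes (1), and Lyapunov's theorem gives stability. ∎

In the rest of this subsection, $m=1$ and the plant is controllable. Let $\mathcal V$ be the space of symmetric $\Delta$ with $E\Delta E^\top=L\Delta L^\top$. By (4), we may identify $\mathcal V$ with the symmetric Toeplitz matrices of size $n+1$.

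**Lemma 2.** *Every subspace of $\mathcal V$ of dimension $r\ge2$ equals $\operatorname{span}(\Delta_1,\dots,\Delta_r)$ for some stabilising gains $K_0,\dots,K_r$.*

*Proof.* Equation (2) has a positive definite solution: take the stationary covariance of $(x,-Kx+\xi)$ when independent unit noise $\xi$ is added to a stabilising feedback. Translate the subspace through this solution and intersect it with the positive semidefinite cone. The result is a closed convex set of dimension $r$ containing no line.

Its relative boundary cannot lie in a hyperplane. Otherwise the set would contain a half-space, and hence a line, since $r\ge2$. The boundary therefore contains $r+1$ affinely independent points. They are singular, so Lemma 1 applies to each. ∎

**Lemma 3.** *For almost every quadruple of stabilising gains:*

*(a) the binary forms $\det(s\Delta_1+t\Delta_2)$ and $\det(sD_1+tD_2)$ are nonzero and squarefree;*

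*(b) both solution spaces in (5) have dimension two.*

*Proof.* The spaces in (b) always have dimension at least two. Each of the four conditions is thus the nonvanishing of a discriminant or of some minor, which is a rational function of the gains. It suffices to satisfy each condition once. The conditions depend only on the relevant spans, which Lemma 2 lets us prescribe.

For (a), take $\operatorname{span}(I,T_1)$.

For (b) in size $N\in\{n,n+1\}$, take a three-dimensional space containing $I$, $T_1$ and $T_{N-1}$. A solution $X$ is then symmetric and commutes with $T_1$, so it is diagonal in the basis $\psi_a$. We have $J_N\psi_a=(-1)^{a+1}\psi_a$ and
$$\psi_a^\top T_{N-1}\psi_b=\psi_a(1)\psi_b(1)\big((-1)^{a+1}+(-1)^{b+1}\big).$$
This is nonzero when $a$ and $b$ have the same parity. Since $X$ commutes with $T_{N-1}$, its eigenvalue on $\psi_a$ depends only on the parity of $a$. Hence $X\in\operatorname{span}(I,J_N)$. ∎

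**Lemma 4.** *Under condition (a) of Lemma 3, only finitely many $L'$ satisfy $L'\Delta_kL'^\top=D_k$ for $k=1,2$.*

*Proof.* Change the basis of the pencil so that $\Delta_1$ and $D_1$ are invertible. Both pencils have simple eigenvalues. Complex congruences therefore reduce $(\Delta_1,\Delta_2)$ to $(I,\operatorname{diag}\mu)$ and $(D_1,D_2)$ to $(I,\operatorname{diag}\nu)$, with distinct $\mu_i$ and distinct $\nu_j$.

In these coordinates, let $\ell_i$ be the maximal minor of $L'$ omitting column $i$. The Cauchy–Binet formula gives
$$\prod_j(t-\nu_j)=\sum_i\ell_i^2\prod_{l\ne i}(t-\mu_l).$$
Setting $t=\mu_i$ determines $\ell_i^2$. As $L'$ has rank $n$, only finitely many row spaces are possible. Two solutions with the same row space differ by a left factor $X$ with $XX^\top=I$ that commutes with $\operatorname{diag}\nu$. Such an $X$ is a diagonal sign matrix. ∎

### A.2 Key Lemmas

We now allow any $m\le n$.

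**Lemma 5.** *For almost every plant, $\det(tI-\Sigma_K)$ is irreducible in $t$ over the field $\mathbb C(K)$ of rational functions of the gain.*

*Proof.* By Cramer's rule, $\Sigma_K=P/\delta$, where $P$ and $\delta=\det(I-A_K\otimes A_K)$ are polynomial in $(\vartheta,K)$. For a plant with a stabilising gain, we may equivalently consider $f_\vartheta=\det(tI-P)$. It is monic in $t$, and its degree in $K$ is at most some $e$ independent of $\vartheta$.

Let $\mathcal P_a$ consist of the complex polynomials of degree at most $a$ in $t$ and at most $e$ in $K$. By Gauss's lemma, $f_\vartheta$ is reducible exactly when it is a product of elements of $\mathcal P_a$ and $\mathcal P_{n-a}$ for some $0<a<n$. The set of such products is Zariski closed, being the cone over the image of a product of projective spaces. The exceptional plants therefore lie in an algebraic set, and one irreducible example proves that this set is proper.

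Take $A=0$, $B=[\mathbf 1\;\;0]$ and $W=\operatorname{diag}(1,\dots,n)$, where $\mathbf 1$ is the all-ones vector. If $y$ is the first row of $K$, then
$$\Sigma_K=W+\frac{yWy^\top}{1-(y\mathbf 1)^2}\,\mathbf 1\mathbf 1^\top .$$
With $\alpha(t)=\prod_{j=1}^n(t-j)$, this gives
$$\big(1-(y\mathbf 1)^2\big)\det(tI-\Sigma_K)=\alpha-y\big(\alpha\mathbf 1\mathbf 1^\top+\alpha'W\big)y^\top .$$
The matrix in parentheses is nonsingular over $\mathbb C(t)$, since it is positive definite for large real $t$. The right side thus homogenises in $y$ to a quadratic form of rank $n+1\ge3$, which is irreducible over $\mathbb C(t)$. Its coefficients have no common factor in $\mathbb C[t]$, because $\alpha$ and $\alpha'$ are coprime. It is therefore irreducible in $\mathbb C[t,K]$, and hence over $\mathbb C(K)$. ∎

Next we construct one plant at which few messages detect every infinitesimal change. Its covariance is scalar at certain gains, so small changes of gain can steer the leading eigenspace. Put
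$$Z_\gamma=S+\gamma e_ne_1^\top,\qquad g=2\left\lceil\frac{n+2}{2q}\right\rceil .$$
Note that $Z_\gamma^n=\gamma I$. For $\sigma=\pm1$, the matrix $Z_\sigma$ is orthogonal, and its eigenvalues are the roots of $z^n=\sigma$. Call the eigenspaces of $H_\sigma=Z_\sigma+Z_\sigma^\top$ *modes*. There are at most $(n+2)/2$ modes, each a line or a plane. Every polynomial in $H_\sigma$ is symmetric Toeplitz.

Let $q<n$. A *leading projector* of a symmetric Toeplitz matrix $D$ is a limit of top-$q$ eigenprojectors of symmetric Toeplitz matrices $D'\to D$ with $\lambda_q(D')>\lambda_{q+1}(D')$. One always exists, because $D+\epsilon T_1$ has simple spectrum for all but finitely many $\epsilon$.

**Lemma 6.** *For $q<n$ and each $\sigma=\pm1$, there are at most $g$ pairs $(D,\Pi)$ with the following properties.*

*(a) Each $D$ is a polynomial in $H_\sigma$ with different eigenvalues on different modes, and $\Pi$ is a leading projector of $D$.*

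*(b) Every mode is spanned by its intersections with the ranges of these projectors.*

*Proof.* Divide the modes into at most $g/2$ groups of at most $q$ modes. We use two pairs per group. By interpolation, the eigenvalues of $D$ on the modes can be put in any order.

Suppose that a group splits into two subgroups, each of total dimension at most $q$. For each subgroup, give its modes the largest eigenvalues. The range of every leading projector then contains those modes.

Such a split exists unless $q$ is odd and the group consists of $q$ planes. In that case, set one plane $U$ aside and halve the rest. Let $D_+$ rank the first half highest, followed by $U$. Let $D_-$ do the same with the second half.

For some $0<\omega<\pi$, the plane $U$ has the orthogonal basis
$$v^+_j=\cos\big(\omega(j-\tfrac{n+1}2)\big),\qquad v^-_j=\sin\big(\omega(j-\tfrac{n+1}2)\big).$$
The form $T_{n-1}$ is diagonal in this basis, with values $2(v_1^+)^2\ge0$ and $-2(v_1^-)^2\le0$, not both zero. By first-order perturbation theory, $D_\pm\pm\epsilon T_{n-1}$ has a gap after its $q$-th eigenvalue for small $\epsilon>0$. Its $q$-th eigenline tends to $\mathbb Rv^\pm$. The two limiting projectors therefore cover $U$ as well. ∎

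**Lemma 7.** *Let $C=7g$ if $q<n$, and $C=5$ if $q=n$. At some point of $\mathcal X_C$ without ties, the derivative of $(M_k)_{k<C}$ with respect to $\vartheta$ is injective.*

*Proof.* Dots denote derivatives at fixed gains. Differentiating (1) gives
$$\dot\Sigma_K-A_K\dot\Sigma_KA_K^\top=\operatorname{sym}\big((\dot A-\dot BK)\Sigma_KA_K^\top\big)+\dot W. \tag{7}$$
The projector $\Pi_K$ is the range projector of the message, which has constant rank. If the message has zero derivative, then $\dot\Pi_K=0$, and so $\dot\Sigma_K\Pi_K=0$.

For a gain without a tie, call the linear map $\dot\vartheta\mapsto\dot\Sigma_K\Pi_K$ a *test*. We need at most $C$ tests with trivial common kernel. This is an open condition, so limits of tests may be used.

First let $q<n$, and take
$$A=S,\qquad B=[e_n\;\;0],\qquad W=e_ne_n^\top .$$
This $W$ is singular, but gaps and injectivity persist when a small multiple of $I$ is added to it at the end. Write $\dot B=[\dot b\;\;\dot B']$, and let $K'$ consist of rows $2,\dots,m$ of $K$. At this plant, $A_K$ and $\Sigma_K$ do not depend on $K'$.

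For $0<|\gamma|<1$, the first row $-\gamma e_1^\top$ gives $A_K=Z_\gamma$ and $\Sigma_K=I/(1-\gamma^2)$. For each symmetric Toeplitz $D$, there is a continuous curve of first rows through this one with
$$\Sigma_{K(\epsilon)}=\frac{I}{1-\gamma^2}+\epsilon D. \tag{8}$$
To see this, add to the single-input matrix $\Xi_K$ the symmetric Toeplitz extension of $\epsilon D$ with free corner entry $r$. This preserves (2). At $\epsilon=r=0$, the Schur complement of the leading block is zero, with derivative $-2\gamma\ne0$ in $r$. The implicit function theorem gives $r(\epsilon)$ that keeps it zero. The resulting matrix corresponds to a nearby, hence stabilising, gain.

Let $\epsilon\downarrow0$ in (8), and then pass to limits in $D$. We find that $\dot\vartheta\mapsto\dot\Sigma_K\Pi$ is a limit of tests whenever $A_K=Z_\gamma$ and $\Pi$ is a leading projector. By Lemma 6, we obtain the following.

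> (∗) At any gain with $A_K=Z_\gamma$ and $0<|\gamma|<1$, at most $g$ limits of tests force $\dot\Sigma_K=0$.

**Step 1: $3g$ limits of tests.** Take $K'=0$ and apply (∗) at three values of $\gamma$. At each of them, (7) gives
$$\operatorname{sym}\big(\dot AS^\top+\gamma\dot Ae_1e_n^\top+\gamma^2\dot be_n^\top\big)+(1-\gamma^2)\dot W=0 .$$
This is quadratic in $\gamma$, so all coefficients vanish. Thus $\dot Ae_1=0$, $\dot W=\operatorname{sym}(\dot be_n^\top)$, and $\Omega:=\dot AS^\top+\dot be_n^\top$ is skew-symmetric. Equivalently,
$$\dot A=\Omega S,\qquad\dot b=\Omega e_n,\qquad\dot W=\operatorname{sym}(\Omega W). \tag{9}$$
For these directions and every gain with $K'=0$, the right side of (7) equals $\operatorname{sym}(\Omega\Sigma_K)=[\Omega,\Sigma_K]$.

**Step 2: $2g$ tests remove $\Omega$.** Restrict to the directions (9), still with $K'=0$. Along (8), the matrix $\dot\Sigma_K/\epsilon$ tends to
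$$Y_\gamma=\sum_{j\ge0}Z_\gamma^j[\Omega,D]Z_\gamma^{j\top}=\frac1{1-\gamma^2}\sum_{j=0}^{n-1}Z_\gamma^j[\Omega,D]Z_\gamma^{j\top}.$$
Fix $\sigma=\pm1$ and a pair $(D,\Pi)$ from Lemma 6. At $\gamma=\sigma$, the finite sum equals $[\bar\Omega,D]$, where $\bar\Omega=\sum_{j<n}Z_\sigma^j\Omega Z_\sigma^{-j}$. This vanishes, because $\bar\Omega$ commutes with $Z_\sigma$ and hence with $D$. The singularity at $\gamma=\sigma$ is therefore removable. The limit $Y$ is linear in $\Omega$ and satisfies
$$Y-Z_\sigma YZ_\sigma^\top=[\Omega,D]. \tag{10}$$
Consequently, $\Omega\mapsto Y\Pi$ is a limit of scalar multiples of restricted tests.

Suppose that $Y\Pi=0$ for all pairs. Let $f_a$ be orthonormal complex eigenvectors of $Z_\sigma$, with eigenvalues $z_a$. Take a mode $U$, a vector $v\in U\cap\operatorname{range}\Pi$, and $f_a\perp U$. Let $d_U\ne d_a$ be the eigenvalues of $D$ on $U$ and $f_a$. Equation (10) gives
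$$0=f_a^*Yv=(d_U-d_a)\sum_{b:\,f_b\in U\otimes\mathbb C}\frac{f_a^*\Omega f_b}{1-z_a\bar z_b}\,f_b^*v .$$
The sum does not depend on $D$, and the available vectors $v$ span $U$. Hence every $f_a^*\Omega f_b$ in it vanishes, so $\Omega U\subseteq U$.

It follows that $\Omega$ commutes with $H_1$ and $H_{-1}$, and hence with $H_1+H_{-1}=2T_1$. Since $T_1$ has simple spectrum, $\Omega$ is symmetric. It is also skew-symmetric, so $\Omega=0$. By openness, at most $2g$ actual tests force $\Omega=0$ on (9). Fix these tests.

**Step 3: $2g$ limits of tests remove $\dot B'$.** Now $\dot A$, $\dot b$ and $\dot W$ vanish. The right side of (7) is $-\operatorname{sym}(\dot B'F)$, where $F=K'\Sigma_KA_K^\top$. When $A_K=Z_{1/2}$, which is invertible, the choice of $K'$ makes $F$ arbitrary.

Apply (∗) with $F=[I\;\;0]$ and with $F=[\Lambda\;\;0]$, where $\Lambda=\operatorname{diag}(1,\dots,m-1)$. The first choice forces $\dot B'=\begin{bmatrix}X\\0\end{bmatrix}$ with $X$ skew-symmetric. The second forces $[X,\Lambda]=0$, so $X=0$. The maps from the three steps have trivial common kernel. Replacing the limits in Steps 1 and 3 by nearby tests proves the case $q<n$.

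**The case $q=n$.** Take a controllable single-input plant and three gains satisfying Lemma 3(a). That condition persists for nearby plants. By Lemma 4 and (2), the map from these plants to $(\Sigma_0,\Sigma_1,\Sigma_2)$ has finite fibres. The constant rank theorem then makes its derivative injective at a nearby point of maximal rank.

Append $m-1$ zero columns to that plant's input matrix, and zero rows to the three gains. Pole placement gives a first row for which $A_K$ is stable and invertible. The two choices of $F$ in Step 3 now remove $\dot B'$ with one test each. ∎

### A.3 Proof of Theorem 1

**Step 1: Reconstruction.** By Lemma 3(b), the solution spaces in (5) are $\operatorname{span}(I,R)$ and $\operatorname{span}(I,\tilde R)$. The rule therefore returns $\vartheta$ or $\bar\vartheta$. Any other consistent controllable plant has its own involutions in the same two spaces. By (6), it equals $\vartheta$ or $\bar\vartheta$.

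**Step 2: Uncontrollable candidates.** For almost every $(K_0,K_1,K_2)$, Lemmas 3 and 4 leave finitely many consistent plants. Suppose that one of them, with $L'=[A'\;\;B']$, remains consistent for a set of $K_3$ of positive measure. By rationality, $L'\Delta_3L'^\top=E\Delta_3E^\top$ for every $K_3$ stabilising $\vartheta$. By Lemma 2, this identity holds throughout $\mathcal V$, and in particular for some $\Delta\succ0$.

If $(A',B')$ were uncontrollable, there would be a complex $w\ne0$ with $w^*L'=\mu w^*E$. Here $|\mu|<1$, because the pair is stabilisable. Then
$$w^*E\Delta E^\top w=|\mu|^2\,w^*E\Delta E^\top w,$$
which contradicts $\Delta\succ0$. Fubini's theorem completes part (a).

**Step 3: Three rounds can fail.** Take $(A,B,W)=(S,e_n,I)$. The zero gain gives $\Xi^0=\operatorname{diag}(n,\dots,1,0)$. For small $s$, put
$$\mu(s)=\lambda_{\min}(\Xi^0+sT_2)=-s^2/2+O(s^3),\qquad\Xi(s)=\Xi^0+sT_2-\mu(s)I .$$
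By Lemma 1, each $\Xi(s)$ comes from a stabilising gain. The function $\mu$ is analytic and strictly concave near zero. Three distinct small values of $s$ therefore give gains with $\operatorname{span}(\Delta_1,\Delta_2)=\operatorname{span}(I,T_2)$.

Let $N$ be the odd member of $\{n,n+1\}$. In size $N$, the matrix $T_2$ splits into path matrices of sizes $(N+1)/2$ and $(N-1)/2$. Their spectra strictly interlace, so $T_2$ has simple spectrum. The matrix $\Gamma=\operatorname{diag}(1,-1,1,\dots)$ is a signed sum of its eigenprojectors.

Now perturb the plant and the gains slightly. The span of the differences of size $N$ has a basis $(P_1,P_2)$ near $(I,T_2)$. Continue $\Gamma$ as the same signed sum of the spectral projectors of $P_2P_1^{-1}$. Then $\Gamma^2=I$ and $\Gamma P_j=P_j\Gamma^\top$, so $\Gamma P_j\Gamma^\top=P_j$. Define
$$L'=\begin{cases}\Gamma L,&N=n,\\L\Gamma,&N=n+1,\end{cases}\qquad W'=\Sigma_0-L'\Xi_{K_0}L'^\top .$$
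Then $L'$ satisfies (3) for $k=1,2$, so $(L',W')$ satisfies (2) in all three rounds. Before the perturbation, $W'=I$ and $L'\ne\pm L$. Hence $W'\succ0$ and $L'\ne\pm L$ throughout a neighbourhood. By Lemma 1, this is another consistent plant, which proves part (b). ∎

### A.4 Proof of Theorem 2

**Step 1: Lower bounds.** If the plant is exposed almost everywhere, then $\Phi$ has finite fibres on a semialgebraic set of dimension $d+Cmn$. Each message lies in the set of symmetric matrices of rank $q$, which has dimension $nq-q(q-1)/2$. Therefore
$$d\le C\big(nq-q(q-1)/2\big).$$
This implies the stated lower bound. For $q=n$, it gives $C\ge3+2(m-1)/(n+1)$, so $C\ge4$ when $m\ge2$. Theorem 1(b) covers $m=1$.

**Step 2: Finitely many candidates.** Let $C$ be as in Lemma 7. The set $\mathcal X_C$ is connected: scaling $(A,B)$ to zero preserves stability, and the subset $A=0$, $B=0$ is convex.

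For fixed $(A,B,K_k)$, the map $W\mapsto\Sigma_k$ is a linear isomorphism of the symmetric matrices. Ties therefore occur on a closed set of codimension at least two. Its complement is connected, and $\Phi$ is real analytic there. By Lemma 7, some maximal minor of the derivative of $\Phi$ is not identically zero. Thus $\Phi$ is an immersion outside a semialgebraic null set $\mathcal B$, which we take to contain the ties.

The restriction of $\Phi$ to $\mathcal X_C\setminus\mathcal B$ has discrete, hence finite, fibres. Since $\dim\Phi(\mathcal B)<\dim\mathcal X_C$, the set $\Phi^{-1}(\Phi(\mathcal B))$ is also null. At every other point, only finitely many plants are consistent.

**Step 3: One shared eigenpair at many gains forces equality.** Let $\vartheta$ satisfy Lemma 5, and let $(A,b_i)$ be controllable for every column $b_i$ of $B$. Almost every plant has these properties. Suppose that $\vartheta'$ produces the same message as $\vartheta$ on a set of gains of positive measure.

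At each such gain, $\Sigma_K$ and $\Sigma_K'$ share an eigenpair. Its eigenvector lies in
$$\bigcap_{j=0}^{n-1}\ker\big((\Sigma_K-\Sigma_K')\Sigma_K^j\big). \tag{11}$$
All maximal minors of the corresponding stacked matrix vanish on a set of positive measure, and hence identically. So (11) is a nonzero subspace over the field $\mathbb C(K)$. It is invariant under $\Sigma_K$ by the Cayley–Hamilton theorem. Irreducibility of the characteristic polynomial makes it the whole space. Therefore $\Sigma_K=\Sigma_K'$ identically.

Choose a gain $K$ that stabilises both plants and makes every pair $(A_K,b_i)$ controllable. This is possible because the controllability determinants are polynomials in $K$ that are nonzero at $K=0$. Vary only row $i$ near this gain. Theorem 1(a) gives
$$(A'-B'K,\;b_i')=\epsilon_i(A_K,\;b_i),\qquad W'=W,\qquad\epsilon_i\in\{\pm1\}.$$
Controllability and $n\ge2$ imply $A_K\ne0$, so all the signs agree. Hence $\vartheta'\in\{\vartheta,\bar\vartheta\}$.

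**Step 4: One more round.** By Step 3, each of the finitely many wrong candidates survives round $C$ only for a null set of gains $K_C$. By Fubini's theorem, $C+1$ rounds expose the plant almost everywhere. This gives $7g+1$ rounds for $q<n$ and six for $q=n$. ∎

### A.5 Proof of Corollary 1

Let $\mathcal G\subset\mathcal X_C$ consist of the points where the plant is exposed and $A_{11}>0$. Up to replacing $\vartheta$ by $\bar\vartheta$, almost every point lies in $\mathcal G$. The map $\Phi$ is a semialgebraic bijection from $\mathcal G$ onto a set $\mathcal Y$ of the same dimension.

Split $\mathcal Y$ into finitely many smooth manifolds on which the inverse is smooth. Discard the lower-dimensional pieces and the frontiers of all pieces. This removes only a null subset of $\mathcal G$. Near each remaining point, $\overline{\mathcal Y}$ coincides with one manifold, and the inverse is Lipschitz.

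The decoder takes a point of $\overline{\mathcal Y}$ nearest to the observed transcript and applies the inverse when it is defined. That point is within $2\varepsilon$ of the true transcript, which proves the first claim. The second follows because sample covariances have error $O_{\mathbb P}(\tau^{-1/2})$ and truncation is smooth away from ties. ∎

### A.6 Proof of Theorem 3

**Step 1: A nearly invisible direction.** Write $A_k=A_{K_k}$. Equation (1) gives
$$D_k=A_0D_kA_0^\top+N_k,\qquad N_k=(A_k-A_0)\Sigma_kA_k^\top+A_0\Sigma_k(A_k-A_0)^\top ,$$
where $\operatorname{rank}N_k\le2m$. Iterating shows that $D_k-A_0^hD_kA_0^{h\top}$ has rank at most $2mh$. Since $(C-1)(2h+1)m<n$, some unit vector $v$ satisfies, for every $k$,
$$D_kv=A_0^hD_kA_0^{h\top}v,\qquad(K_k-K_0)\Sigma_kv=0 .$$
We have $I\preceq\Sigma_0\preceq sI$ and $A_0\Sigma_0A_0^\top\preceq(1-1/s)\Sigma_0$. Hence $\|A_0^j\|_2^2\le se^{-j/s}$ and $\|A_0\Sigma_0\|_2\le s$. Together with $\|D_k\|_2\le s$, this gives $\|D_kv\|\le\eta$.

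**Step 2: The second plant.** Choose $\delta=\pm1/(5s)$ with $\delta\,v^\top Av\ge0$, and set
$$A'=A+\delta vv^\top,\qquad A_k'=A'-BK_k,\qquad W'=\Sigma_0-A_0'\Sigma_0A_0'^\top .$$
Then $\|A'-A\|_2=|\delta|$ and $\|A'+A\|_2\ge|2v^\top Av+\delta|\ge|\delta|$. Also $\|W'-W\|_2\le2|\delta|s+\delta^2s<1/2$, so $W'\succeq I/2$.

Since $A_k\Sigma_kv=A_0\Sigma_kv$, the residual $F_k=A_k'\Sigma_kA_k'^\top+W'-\Sigma_k$ equals
$$F_k=\delta\operatorname{sym}(A_0D_kvv^\top)+\delta^2(v^\top D_kv)\,vv^\top .$$
Its norm is at most $(2|\delta|\sqrt s+\delta^2)\eta\le\eta/2$. Therefore
$$(1-\eta)W'\preceq\Sigma_k-A_k'\Sigma_kA_k'^\top\preceq(1+\eta)W' .$$
Lyapunov's theorem shows that $A_k'$ is stable. Applying the order-preserving map $X\mapsto\sum_{j\ge0}(A_k')^jX(A_k')^{j\top}$ gives the covariance bounds.

**Step 3: Indistinguishability.** The eigenvalues $\mu_i$ of $\Sigma_k'^{-1}\Sigma_k$ lie in $[1-\eta,1+\eta]$, with $\eta\le1/2$. The Kullback–Leibler divergence for one Gaussian sample is
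$$\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le\tfrac12n\eta^2 .$$
Summing over the $C\tau$ samples and applying Pinsker's inequality bounds the total variation distance by $\frac12\eta\sqrt{Cn\tau}$. The same bound holds for any messages computed from these samples. ∎
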